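\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{definition}{\bf Definition}
\newtheorem{remark}{\bf Remark}
\newcommand{\Ex}{\mathbb{E}}

\title{\LARGE \bf A Short Equilibrium Proof for\\
Linearly Solvable Mean-Field Road Traffic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the road traffic game of Tanaka, Nekouei and Johansson, in
which $N$ drivers with common costs and independent, identically
distributed starting points pay a log-population tax. Their main theorem
states that a policy computed by a linear backward recursion is a
mean-field equilibrium. We give a short proof of this theorem, under the
same hypotheses, from a telescoping sum and the mean and variance of a
binomial random variable. The proof works at each fixed $N$. For a network
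with $V$ intersections and $E$ links, horizon $T$ and tax coefficient
$\alpha$, it shows that the policy is an open-loop $\epsilon$-Nash
equilibrium with $\epsilon=\alpha T(E-V)/N$.
\end{abstract}

\section{Introduction}
Game-theoretic models of road traffic, going back to Wardrop
\cite{wardrop}, often treat the drivers as a continuum. Mean-field game
(MFG) theory \cite{hmc,ll} does the same for dynamic games. A policy found
in this way must then be justified in the game with finitely many drivers,
by showing that no driver gains much from abandoning it.

Tanaka, Nekouei and Johansson \cite{tnj} considered a game in which the tax
on a link is affine in the logarithm of the share of drivers who choose it
at an intersection. They showed \cite[Theorem~2]{tnj} that the optimal
policy of a linearly solvable Markov decision process (MDP) \cite{todorov}
is a \emph{mean-field equilibrium} (MFE): the gain from a unilateral
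deviation vanishes as the population grows. This paper gives a simpler
proof of that theorem.

\subsection{Log-population tax: Background}
The proof in \cite{tnj} has two parts. One shows, by dynamic programming,
that all policies have the same cost in the infinite-population limit. The
other shows that the expected tax converges to its infinite-population
value. The second part is the harder one, because the logarithm is
unbounded near zero. It combines a truncation with the inequalities of
Jensen and Hoeffding, the continuous mapping theorem, Slutsky's theorem and
Fatou's lemma.

The extended version \cite{tnpj} keeps these two parts, and calls the first
the \emph{equalizer property}. In a multi-team extension, Pedram and Tanaka
\cite[Appendix~A]{pt} gave the simplest earlier convergence proof that we
know of. It also truncates the logarithm, and then uses the strong law of
large numbers, bounded convergence and Chebyshev's inequality. The
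equilibrium theorems in these three papers state no rate. An
$O(1/\sqrt{N})$ rate for a class of entropy-regularized MFGs was obtained
in \cite{guan}, under a Lipschitz assumption that the logarithm does not
satisfy.

\subsection{Contribution of this paper}
Instead of estimating the tax paid by one driver, we estimate the total
paid by all the users of a link. By symmetry, either expectation determines
the other. The total, however, involves $x\log x$ in place of $\log x$, so
the singularity disappears. The function $x\log x$ lies between $x-1$ and
$x(x-1)$, and a mean and a variance finish the argument. No truncation,
tail bound, limit theorem or Bellman equation is needed. The same
computation gives an explicit $O(1/N)$ error that does not depend on the
travel costs, the reference policy or the initial distribution.

The ingredients are known. The policy is Todorov's \cite{todorov}. The
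cancellation in Section~\ref{secmdp} is the equalizer property of
\cite{tnj,tnpj}, written as a telescoping sum as in potential-based reward
shaping \cite{ng}. Passing from one user to all users is an instance of
size biasing \cite{agk}. The quadratic upper bound is the $\chi^2$
comparison with which Paninski \cite{paninski} bounded the bias of the
empirical entropy. Our contribution is to combine them so that the limiting
argument can be dropped. Every step is proved below.

\section{Problem Formulation}
\label{secprob}
We recall the model of \cite{tnj}. The network is a directed graph with a
set $\mathcal{V}$ of $V$ intersections and with $E$ links, loops being
allowed. A link is an ordered pair $(i,j)$, and every intersection has at
least one outgoing link. Sums over $i,j$ run over the links. There are
$N\geq 1$ players, who act at the times
$t\in\mathcal{T}=\{0,\dots,T-1\}$.

\subsection{Strategies}
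A strategy $Q_n$ of player $n$ is fixed in advance. It specifies the
probability $Q_{n,t}^{ij}$ that she moves to $j$ if she is at $i$ at time
$t$. The players start independently from a common distribution $P_0$ and
randomize independently. The law of player $n$'s position therefore obeys
\begin{equation}
\label{eqdyn}
P_{n,0}=P_0,\qquad P_{n,t+1}^j=\sum_i P_{n,t}^iQ_{n,t}^{ij}.
\end{equation}

\subsection{Costs and taxes}
Let $K_t^i$ count the players at $i$ at time $t$, and let $K_t^{ij}$ count
those among them who move to $j$. Each of the latter pays a travel cost
$C_t^{ij}\in\mathbb{R}$ and the tax
\[
\alpha\Big(\log\frac{K_t^{ij}}{K_t^i}-\log R_t^{ij}\Big).
\]
Here $\alpha>0$, and the reference policy satisfies $R_t^{ij}>0$ and
$\sum_jR_t^{ij}=1$. A player who ends at $i$ also pays
$C_T^i\in\mathbb{R}$.

Write $K_{-n,t}^i$ and $K_{-n,t}^{ij}$ for the counts with player $n$ left
out. Her expected tax, should she use $(i,j)$ at time $t$, is
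\begin{equation}
\label{eqpi}
\Pi_{n,t}^{ij}
=\alpha\,\Ex\bigg[\log\frac{1+K_{-n,t}^{ij}}{1+K_{-n,t}^{i}}\bigg]
-\alpha\log R_t^{ij}.
\end{equation}
It is determined by the strategies $Q_{-n}$ of the other players.

\subsection{Road traffic game}
Player $n$ seeks to minimize
\begin{align}
J(Q_n,Q_{-n})={}&\sum_{t\in\mathcal{T}}\sum_{i,j}
P_{n,t}^iQ_{n,t}^{ij}\big(C_t^{ij}+\Pi_{n,t}^{ij}\big)\nonumber\\
&+\sum_iP_{n,T}^iC_T^i. \label{eqcost}
\end{align}
Given a strategy $Q^*$, we write $Q_{-n}^*$ for the profile in which every
player other than $n$ uses $Q^*$.

\begin{definition}
\label{defmfe}
The profile in which all players use $Q^*$ is an \emph{MFE} if there is a
sequence $\epsilon_N\searrow0$ such that
\[
J(Q^*,Q_{-n}^*)\leq J(Q_n,Q_{-n}^*)+\epsilon_N
\]
for every $N$, every player $n$ and every strategy $Q_n$.
\end{definition}

\section{The Linearly Solvable Policy}
\label{secmdp}
Following \cite{todorov,tnj}, set $\phi_T^i=e^{-C_T^i/\alpha}$ and, for
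$t=T-1,\dots,0$,
\begin{align}
\phi_t^i&=\sum_jR_t^{ij}e^{-C_t^{ij}/\alpha}\phi_{t+1}^j,\label{eqphi}\\
Q_t^{ij*}&=R_t^{ij}e^{-C_t^{ij}/\alpha}\,\phi_{t+1}^j/\phi_t^i.
\label{eqq}
\end{align}
All these numbers are positive and $\sum_jQ_t^{ij*}=1$, so $Q^*$ is a
strategy. Let $P_t^*$ be the laws that it generates through \eqref{eqdyn}.
The optimality of $Q^*$ in an MDP will not be needed.

From now on, all players other than $n$ use $Q^*$. Define the \emph{excess}
on the link $(i,j)$ at time $t$ by
\begin{equation}
\label{eqdelta}
\Delta_t^{ij}
=\Ex\bigg[\log\frac{1+K_{-n,t}^{ij}}{Q_t^{ij*}\,(1+K_{-n,t}^{i})}\bigg].
\end{equation}
By \eqref{eqpi} and the logarithm of \eqref{eqq},
\[
C_t^{ij}+\Pi_{n,t}^{ij}
=\alpha\log\phi_{t+1}^j-\alpha\log\phi_t^i+\alpha\Delta_t^{ij}.
\]
Along any route of player $n$ the $\phi$ terms telescope, and the last one,
$\alpha\log\phi_T^i=-C_T^i$, cancels her terminal cost. Averaging over her
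route, we obtain for every strategy $Q_n$
\begin{equation}
\label{eqtel}
J(Q_n,Q_{-n}^*)=v+\alpha\sum_{t\in\mathcal{T}}\sum_{i,j}
P_{n,t}^iQ_{n,t}^{ij}\Delta_t^{ij},
\end{equation}
where $v=-\alpha\sum_iP_0^i\log\phi_0^i$ does not depend on $Q_n$.

\section{Mean Field Equilibrium}
\label{secmfe}

\subsection{The excess on a link for finite $N$}
The following lemma is the only estimate in the proof.

\begin{lemma}
\label{lemexcess}
Fix a time $t$ and a link $(i,j)$, and write $p=P_t^{i*}$, $q=Q_t^{ij*}$
and $\Delta=\Delta_t^{ij}$. Then
\[
\Delta\geq0\qquad\text{and}\qquad Npq\,\Delta\leq1-q.
\]
\end{lemma}
\begin{proof}
If $p=0$, both counts in \eqref{eqdelta} vanish, so $\Delta=-\log q\geq0$
and both claims hold. Assume $p>0$. Since $\Delta$ does not depend on
$Q_n$, we may compute it with player $n$ also using $Q^*$. Put $K=K_t^i$,
$L=K_t^{ij}$ and
\[
Z=L\log\frac{L}{qK}\qquad(Z=0\text{ if }L=0).
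\]
Thus $Z$ is a sum of $N$ contributions: a player contributes
$\log\frac{L}{qK}$ if she uses the link, and $0$ otherwise. Player $n$ uses
the link with probability $pq$, independently of the others, so by
\eqref{eqdelta} her contribution has mean $pq\Delta$. By symmetry,
\begin{equation}
\label{eqtotal}
\Ex[Z]=Npq\,\Delta.
\end{equation}

Given $K=k\geq1$, the count $L$ is binomial, with mean $\mu=kq$ and
variance $\mu(1-q)$. The inequalities $x-1\leq x\log x\leq x(x-1)$, valid
for $x\geq0$, give at $x=L/\mu$
\[
L-\mu\;\leq\;Z\;\leq\;\frac{L(L-\mu)}{\mu}.
\]
The left side has conditional mean $0$, and the right side has conditional
mean $\mu(1-q)/\mu=1-q$. As $Z=0$ when $K=0$, it follows that
$0\leq\Ex[Z]\leq1-q$. Now \eqref{eqtotal} gives both claims.
\end{proof}

\subsection{Main result}
The next theorem is \cite[Theorem~2]{tnj} with an explicit $\epsilon_N$.

\begin{theorem}
\label{theomain}
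In the game of Section~\ref{secprob}, let $Q^*$ be given by
\eqref{eqphi}--\eqref{eqq}. For every $N\geq1$, every player $n$ and every
strategy $Q_n$,
\[
J(Q^*,Q_{-n}^*)\leq J(Q_n,Q_{-n}^*)+\frac{\alpha T(E-V)}{N}.
\]
In particular, the profile in which all players use $Q^*$ is an MFE.
\end{theorem}
\begin{proof}
By \eqref{eqtel} and the first inequality of Lemma~\ref{lemexcess},
$J(Q_n,Q_{-n}^*)\geq v$. By \eqref{eqtel} and the second inequality,
\begin{align*}
J(Q^*,Q_{-n}^*)
&\leq v+\frac{\alpha}{N}\sum_{t\in\mathcal{T}}\sum_{i,j}
\big(1-Q_t^{ij*}\big)\\
&=v+\frac{\alpha T(E-V)}{N},
\end{align*}
because there are $E$ links and $Q_t^{ij*}$ sums to one at each of the $V$
intersections.
\end{proof}

\begin{remark}
The convergence statement \cite[Lemma~1]{tnj} assumes
$P_t^{i*}Q_t^{ij*}>0$. Lemma~\ref{lemexcess} needs no such assumption. On a
rarely used link the excess may be large, but it is nonnegative, so it
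cannot help a deviating player, and a player who follows $Q^*$ seldom pays
it. This is why the bound does not involve $C$, $R$ or $P_0$.
\end{remark}

\section{A Two-Route Illustration}
This section is not part of the proof. It shows that the order $1/N$ in
Theorem~\ref{theomain} cannot be improved in general. Take
$\mathcal{V}=\{1,2\}$ with all four links, $T=1$, and all travel and
terminal costs equal to one. Let every player start at intersection $1$,
and let $R_0^{i1}=1/3$ and $R_0^{i2}=2/3$. Then $Q^*=R$.

Consider a link leaving intersection $1$, in the notation of the proof of
Lemma~\ref{lemexcess}. Here $p=1$, $K=N$ and $\mu=Nq$. There is a constant
$c$ such that, for all $u\geq-1$,
\[
\big|(1+u)\log(1+u)-u-u^2/2\big|\leq c|u|^3,
\]
since the left side divided by $|u|^3$ is continuous away from $0$ and has
finite limits at $0$ and at infinity. Put $u=(L-\mu)/\mu$, multiply by
$\mu$ and take expectations. The fourth central moment of $L$ is $O(N^2)$,
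so $\Ex|L-\mu|^3=O(N^{3/2})$, and \eqref{eqtotal} yields
\[
Nq\,\Delta=\frac{1-q}{2}+O(N^{-1/2}).
\]
Hence $N\Delta_0^{11}\to1$ and $N\Delta_0^{12}\to1/4$. By \eqref{eqtel}, a
player who always moves to intersection $2$ saves
\[
\frac{\alpha}{3}\big(\Delta_0^{11}-\Delta_0^{12}\big)
=\frac{\alpha}{4N}+o\Big(\frac1N\Big)
\]
compared with following $Q^*$.

\section{Conclusion and Future Work}
We proved the equilibrium theorem of \cite{tnj} directly in the $N$-player
game. Against opponents who use $Q^*$, every strategy costs at least $v$,
while $Q^*$ itself costs at most $v+\alpha T(E-V)/N$. The key identity
\eqref{eqtotal} relies on each driver being counted in the population that
determines her tax. This fails for the cross-team taxes of \cite{pt}, which
we have not treated, and it would be interesting to find an equally short
argument for that model.

\begin{thebibliography}{99}

\bibitem{wardrop}
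J.~G. Wardrop, ``Some theoretical aspects of road traffic research,''
\emph{Proc. Inst. Civil Engineers}, Part II, vol.~1, pp.~325--362, 1952.

\bibitem{hmc}
M.~Huang, R.~P. Malham\'e, and P.~E. Caines, ``Large population stochastic
dynamic games: Closed-loop McKean--Vlasov systems and the Nash certainty
equivalence principle,'' \emph{Commun. Inf. Syst.}, vol.~6, no.~3,
pp.~221--252, 2006.

\bibitem{ll}
J.-M. Lasry and P.-L. Lions, ``Mean field games,'' \emph{Japanese J.
Math.}, vol.~2, no.~1, pp.~229--260, 2007.

\bibitem{tnj}
T.~Tanaka, E.~Nekouei, and K.~H. Johansson, ``Linearly solvable mean-field
road traffic games,'' in \emph{Proc. 56th Allerton Conf. on Communication,
Control, and Computing}, 2018, pp.~283--289. arXiv:1808.05305.

\bibitem{todorov}
E.~Todorov, ``Linearly-solvable Markov decision problems,'' in
\emph{Advances in Neural Information Processing Systems 19}, 2007,
pp.~1369--1376.

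\bibitem{tnpj}
T.~Tanaka, E.~Nekouei, A.~R. Pedram, and K.~H. Johansson, ``Linearly
solvable mean-field traffic routing games,'' arXiv:1903.01449, 2019.

\bibitem{pt}
A.~R. Pedram and T.~Tanaka, ``Linearly-solvable mean-field approximation
for multi-team road traffic games,'' arXiv:1910.01087, 2019.

\bibitem{guan}
Y.~Guan, M.~Zhou, A.~Pakniyat, and P.~Tsiotras, ``Shaping large population
agent behaviors through entropy-regularized mean-field games,''
arXiv:2110.07469, 2021.

\bibitem{ng}
A.~Y. Ng, D.~Harada, and S.~Russell, ``Policy invariance under reward
transformations: Theory and application to reward shaping,'' in
\emph{Proc. 16th Int. Conf. on Machine Learning}, 1999, pp.~278--287.

\bibitem{agk}
R.~Arratia, L.~Goldstein, and F.~Kochman, ``Size bias for one and all,''
\emph{Probability Surveys}, vol.~16, pp.~1--61, 2019.

\bibitem{paninski}
L.~Paninski, ``Estimation of entropy and mutual information,''
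\emph{Neural Computation}, vol.~15, no.~6, pp.~1191--1253, 2003.

\end{thebibliography}

\end{document}
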